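# The Complexity of Certified Reachability for Reaction–Diffusion Systems with Affinely Uncertain Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reachable set of a nonlinear reaction–diffusion PDE can be enclosed by sampling and splitting the parameter set, at a cost exponential in its dimension. We determine how much of this cost is necessary. We fix a horizon and a smooth system with an invariant box and finitely many uncertain coefficients, posed on the $n$-dimensional cube with Neumann conditions. The initial state depends affinely on arbitrarily many interval parameters, and its even extension has $s\ge0$ bounded derivatives. We prove three results. 1) An enclosure of accuracy $\varepsilon$ can be computed in time $2^{O(\varepsilon^{-n/(2s+2)})}$ times a polynomial in the input size. 2) For every scalar equation with known coefficients and a nonaffine reaction, approximate reachability is NP-hard, and this running time is optimal under the Gap Exponential Time Hypothesis. 3) For scalar equations on an interval whose uncertain initial profiles are independent and totally positive, such as finite-element hat functions, reachability of a box of sensor values can be decided to accuracy $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.

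## I. Introduction

The initial concentration profile of a chemical or biological process is rarely known exactly. Describing what is known about it may take many parameters, for instance one per mesh node. Reachability analysis must then account for all their values at once.

For ODEs, set propagation is well developed [2]. For linear parabolic PDEs, enclosures and interval observers are built in [3], [4], and reachability under box constraints is studied in [5]. For nonlinear equations, comparison theorems [6] give an envelope, but they do not say which states inside it are reachable. One-sided Lipschitz bounds are combined with model reduction in [7]. Recently, Ouchdiri, Maghenem, Benjelloun and Saoud [1] combined finite elements, proper orthogonal decomposition (POD) and set propagation to enclose the reachable set of a parametric scalar equation. Their error bound contains the fill distance of the parameter samples, so the number of samples grows exponentially with the number $n_p$ of parameters. They leave coupled systems and higher dimensions open.

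Local optimization scales better with $n_p$, but its failure to reach a target does not by itself prove unreachability. Global conclusions such as those of [8], for elliptic problems, require a small adjoint state. Complexity results such as [9] concern general dynamics and do not give the cost for one fixed PDE.

This paper determines that cost when the many parameters enter the initial state affinely. The equation, the horizon and the number of uncertain coefficients in the dynamics are fixed.

- Theorem 1 gives an enclosure whose cost is polynomial in $n_p$ and stretched-exponential in $1/\varepsilon$. It covers coupled systems on cubes of any dimension.
- Theorem 2 gives a matching lower bound, under the Gap Exponential Time Hypothesis, for each nonlinear scalar equation. On an interval with $s\ge1$, it holds even when the solution is monotone in every parameter.
- Theorem 3 gives a fully polynomial algorithm for scalar equations on an interval with totally positive initial profiles. It needs no smallness or convexity. Its key estimate shows that nonconvexity costs only a factor $\exp(O(\sqrt{\log(1/\varepsilon)}))$.

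Several ingredients come from earlier work. The number $2s+2$ is the limiting convergence order of finite elements for semilinear equations with data of low regularity [10], [11], and the same transfer from high to low frequencies underlies Theorems 1 and 2. The counting in Theorem 1 is a metric-entropy argument [12]. Encoding MAX-CUT in interval uncertainty is classical [13]. Theorem 3 uses the path-switching argument of Karlin and McGregor [14], total positivity [15], and the Frank–Wolfe iteration [16]. Total positivity is applied to nonlinear ODEs in [17].

Section II states the problem and collects three tools. Section III states and proves the results. Section IV applies them to the two models of [1], and Section V concludes.

**Notation.** Functions on $\Omega=(0,1)^n$ are identified with their even $2$-periodic extensions, and $H^\sigma$ and $W^{s,\infty}$ refer to these extensions. We write $\|\cdot\|_r$ for $L^r$ and $\ell^r$ norms, $d_H$ for the Hausdorff distance in $\|\cdot\|_\infty$, and $z_+:=\max(z,0)$. For $j\ge1$, $\Pi_j$ is the orthogonal projection onto the modes $\prod_i\cos(\pi k_ix_i)$ with $2^{j-1}\le\|k\|_\infty<2^j$, and $\Pi_0$ is the mean. For a scalar diffusion coefficient $d$, $G_t$ is the Neumann kernel of $e^{td\Delta}$.

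## II. Reachability of Reaction–Diffusion Systems

We consider

$$
\Sigma:\quad\begin{cases}\partial_tu=D(\theta)\Delta u+f(u;\theta)&\text{in }\Omega\times(0,T],\\ \partial_{\mathbf n}u=0&\text{on }\partial\Omega\times(0,T],\\ u(\cdot,0)=u_0(p):=\psi_0+\sum_{l=1}^{n_p}p_l\psi_l.\end{cases}
$$

The state takes values in $\mathbb R^{n_u}$, and the parameters are $\theta\in\Theta:=[0,1]^{n_\theta}$ and $p\in P:=[0,1]^{n_p}$. We call $\psi_1,\dots,\psi_{n_p}$ the *generators*. Solutions are mild solutions, and the reachable set is

$$\mathcal R:=\{u(\cdot,T;\theta,p):\theta\in\Theta,\ p\in P\}.$$

**Assumption 1.** The matrix $D(\theta)$ is diagonal with entries at least $d_{\min}>0$. The maps $D$ and $f$ are $C^\infty$ and can be evaluated to accuracy $\eta$ in time polynomial in $1/\eta$. The numbers $T,M,B>0$ are rational, and $s\ge0$ is an integer. On $[0,M]^{n_u}$, we have $f_i\ge0$ where $u_i=0$ and $f_i\le0$ where $u_i=M$. For every $p\in P$, $u_0(p)$ takes values in $[0,M]^{n_u}$, and the weak derivatives of orders $1,\dots,s$ of its even extension are bounded by $B$.

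The data $n,n_u,n_\theta,D,f,T,M,B,s$ are fixed. Constants $C$, and those in $O(\cdot)$, depend only on them. In particular, they do not depend on $n_p$ or on the generators.

**Remark 1.** The box $[0,M]^{n_u}$ is invariant, so we may cut $f$ off outside a neighborhood of it. When Duhamel's formula is differentiated in $x$, the highest derivative enters linearly. Induction and Gronwall's lemma give

$$\sup_{t\le T}\|u(\cdot,t)\|_{W^{s,\infty}}\le C.\tag{1}$$

Since $\|e^{td\Delta}-e^{td'\Delta}\|_{L^\infty\to L^\infty}\le C|d-d'|$ for $d,d'\ge d_{\min}$, Gronwall's lemma also gives

$$\|u(\cdot,T;\theta,p)-u(\cdot,T;\theta',p)\|_\infty\le C\|\theta-\theta'\|_\infty.\tag{2}$$

### A. Reachability Queries

An *instance* consists of the functions $\psi_l$, distinct rational sensor locations $x_1,\dots,x_{n_x}\in\overline\Omega$, and a nonempty closed rational box $\mathcal B\subset[0,M]^{n_un_x}$. The $\psi_l$ are piecewise polynomials on a uniform grid, with all their rational coefficients listed. Let $S$ be the bit length of the instance, and put

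$$Y(\theta,p):=\big(u(x_i,T;\theta,p)\big)_{i\le n_x}.$$

Following [18], an algorithm *answers the query with accuracy* $\varepsilon\in(0,1)$ if it does one of the following:

- it returns $(\theta,p)$ with $\operatorname{dist}_\infty(Y(\theta,p),\mathcal B)\le\varepsilon$;
- it correctly declares that $Y(\theta,p)\notin\mathcal B$ for all $(\theta,p)$.

A single trajectory is cheap to compute.

**Lemma 1.** For rational $(\theta,p)$, $Y(\theta,p)$ can be computed to accuracy $\eta$ in time polynomial in $S$, $1/\eta$ and the bit length of $(\theta,p)$.

*Proof.* We have $\|u(\cdot,\tau)-e^{\tau D\Delta}u_0\|_\infty\le C\tau$. Take $\tau$ to be a small multiple of $\eta$, and restart from a truncated cosine series of $e^{\tau D\Delta}u_0$. Polynomially many coefficients are needed, and they are elementary integrals. The induction behind (1) bounds the derivatives of the restarted solution, up to any fixed order, by a power of $1/\eta$. The explicit finite-difference scheme is consistent and, under its usual step restriction, stable in the maximum norm. A mesh of polynomial size therefore suffices. ∎

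### B. Approximating MAX-CUT

The Exponential Time Hypothesis (ETH) says that, for some $c>0$, 3-SAT with $m$ clauses cannot be solved in time $O(2^{cm})$ [19]. Gap-ETH says the same about distinguishing satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses [20]. The next lemma combines the PCP theorem of quasilinear size [21] with the linear-size, gap-preserving reduction to MAX-CUT [22].

**Lemma 2** ([19]–[22])**.** There is $\gamma>0$ such that, for multigraphs with $m$ edges, the maximum cut cannot be computed within $\gamma m$:

(i) in polynomial time, unless P = NP;

(ii) in time $2^{O(m^a)}$ with $a<1$, under ETH;

(iii) in time $O(2^{cm})$ for a certain $c>0$, under Gap-ETH.

### C. Minors of Parabolic Kernels

Let $n=n_u=1$. For a measurable potential $q(x,t)$ with $|q|\le\Lambda$, let $G^q(x,y)$ be the continuous kernel of the evolution from time $0$ to $T$ of $\partial_tv=d\,\partial_{xx}v+qv$ with Neumann conditions. Put

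$$\nu:=\pi^2d_{\min},\qquad\vartheta:=1+(\nu T)^{-1/2}.$$

The first part of the next lemma is the argument of [14] with a Feynman–Kac weight.

**Lemma 3.** For $0\le x_1<\dots<x_k\le1$ and $0<y_1<\dots<y_k<1$, let $\mathcal D^q:=\det[G^q(x_i,y_j)]$. Then

$$0<e^{-k\Lambda T}\mathcal D^0\le\mathcal D^q\le e^{k\Lambda T}\mathcal D^0,\qquad \mathcal D^0\le\big(2k\vartheta\,e^{-\nu T(k-1)^2/3}\big)^k.\tag{3}$$

*Proof.* Let $X_1,\dots,X_k$ be independent reflected Brownian motions with generator $d\,\partial_{xx}$, started at the $y_j$. Put $W:=\exp\sum_j\int_0^Tq(X_j(t),t)\,dt$. Let $\phi\ge0$ be a test function on $\{x_1<\dots<x_k\}$, and let $\phi^a$ be its antisymmetric extension. By the Feynman–Kac formula,

$$\int\mathcal D^q\phi\,dx=\mathbb E[W\phi^a(X(T))].$$

Exchanging the two colliding paths after the first collision preserves both the law and $W$, and it changes the sign of $\phi^a$. The expectation therefore equals $\mathbb E[W\phi(X(T));\text{ no collision}]$. Since $|\log W|\le k\Lambda T$, the comparison follows, and so does $\mathcal D^0\ge0$.

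For strict positivity, let $\varpi:\mathbb R\to[0,1]$ be the even $2$-periodic folding map. The function $\det[G_t(x_i,y_j)]$ solves the heat equation in $x\in\mathbb R^k$. It is nonnegative on the open set $\{\varpi(x_1)<\dots<\varpi(x_k)\}$, and it is positive at $x=y$ for small $t$. By the strong maximum principle it is positive on the component of $y$. That component contains every admissible $x$.

Finally, expand $G_T$ in cosines. The Cauchy–Binet formula and Hadamard's inequality give

$$\mathcal D^0\le(2k)^k\sum_{0\le m_1<\dots<m_k}e^{-\nu T\sum_jm_j^2}.$$

Now use $m_j^2\ge(j-1)^2+(m_j-j+1)^2$, $\sum_j(j-1)^2\ge k(k-1)^2/3$, and $\sum_{m\ge0}e^{-\nu Tm^2}\le\vartheta$. ∎

## III. Main Results

Throughout,

$$\alpha:=\frac{n}{2s+2}.$$

Each theorem rests on one proposition. The propositions are proved in Sections III-A to III-C. The first says that the final state depends on the initial state only through a very weak norm.

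**Proposition 1.** Under Assumption 1, for all $\theta\in\Theta$ and $p,p'\in P$,

$$\|u(\cdot,T;\theta,p)-u(\cdot,T;\theta,p')\|_\infty\le C\sum_{j\ge0}2^{-j(s+2)}\|\Pi_j(u_0(p)-u_0(p'))\|_2.$$

**Theorem 1.** Under Assumption 1, one can compute in time $2^{C\varepsilon^{-\alpha}}S^C$ a set $Z\subset\Theta\times P$ of at most $2^{C\varepsilon^{-\alpha}}$ points such that

$$\widehat{\mathcal R}:=\{v:\|v-u(\cdot,T;z)\|_\infty\le\varepsilon\text{ for some }z\in Z\}$$

satisfies $\mathcal R\subset\widehat{\mathcal R}$ and $d_H(\widehat{\mathcal R},\mathcal R)\le\varepsilon$. Every query can be answered within a time bound of the same form.

*Proof.* Choose $J$ so that $2^{-J(2s+2)}$ is comparable to a small multiple of $\varepsilon$. Use the orthonormal cosine basis to identify the range of $\Pi_j$ with $\mathbb R^{N_j}$, where $N_j\le n_u2^{jn}$. Assumption 1 gives $\|\Pi_ju_0(p)\|_2\le C2^{-js}$. For $j\le J$, put

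$$\delta_j:=2^{-js}\,2^{-(2s+3)(J-j)},$$

and compute a rational affine map $L_j$ with $\|L_j(p)-\Pi_ju_0(p)\|_2\le\delta_j$ on $P$. Its values lie in a centered ball of radius $C2^{-js}$.

Tile $\mathbb R^{N_j}$ by equal rational cubes with diameter between $\delta_j/2$ and $\delta_j$. A ball of radius $R$ in $\mathbb R^N$ has volume at most $(CR/\sqrt N)^N$. Hence at most $(C2^{-js}/\delta_j)^{N_j}$ cubes meet our ball, and they can be enumerated coordinate by coordinate. The logarithm of the number of ways to choose one such cube $Q_j$ for each $j\le J$ is at most

$$C\sum_{j\le J}2^{jn}(1+J-j)\le C2^{Jn}\le C\varepsilon^{-\alpha}.$$

For each choice, the conditions $p\in P$ and $L_j(p)\in Q_j$, $j\le J$, form a linear program. Keep one solution of every feasible program.

For every $p\in P$, some retained $p'$ then satisfies $\|\Pi_j(u_0(p)-u_0(p'))\|_2\le3\delta_j$ for all $j\le J$. By Proposition 1, the two final states differ by at most

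$$C\sum_{j\le J}2^{-J(2s+2)}2^{-(J-j)}+C\sum_{j>J}2^{-j(2s+2)}\le\varepsilon/2.$$

Let $Z$ be the product of a grid in $\Theta$ of mesh $\varepsilon/C$ with the retained points. By (2), $\mathcal R\subset\widehat{\mathcal R}$. The centers of $\widehat{\mathcal R}$ belong to $\mathcal R$, which gives the Hausdorff bound.

To answer a query, build $Z$ for accuracy $\varepsilon/3$ and evaluate $Y$ on $Z$ to accuracy $\varepsilon/3$. Return any point whose computed value is within $2\varepsilon/3$ of $\mathcal B$. If there is none, then $\mathcal B$ is unreachable. ∎

For the lower bound, we compute the response of a scalar equation to small oscillating bumps. Put $K:=s+2$ and

$$\chi(x):=\prod_{i=1}^n\big(x_i(1-x_i)\big)_+^{2K+s+1}.$$

For $1/h\in\mathbb N$, let $x_e$ run over the lower corners of the cells of side $h$ in $\Omega$. Put $w_e(x):=(\Delta^K\chi)((x-x_e)/h)$.

**Proposition 2.** Let $n_u=1$ and $n_\theta=0$, with $D=d$ and $f$ as in Assumption 1. Let $u$ start from $b+\delta\sum_ez_ew_e$, where $b\in[0,M]$, $0<\delta\le1$ and $|z_e|\le1$. Let $\bar u'=f(\bar u)$ with $\bar u(0)=b$, and put $E(t):=\exp\int_0^tf'(\bar u)$. Then, uniformly in $x\in\overline\Omega$,

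$$u(x,T)=\bar u(T)+A(b)\,\delta^2h^{n+2}\sum_ez_e^2\,G_T(x,x_e)+O(\delta h^{2K}+\delta^2h^3+\delta^3h^2),\tag{4}$$

where $A(b):=E(T)f''(b)\|\nabla\Delta^{K-1}\chi\|_2^2/(4d)$.

**Theorem 2.** Fix any data as in Assumption 1 with $n_u=1$, $n_\theta=0$, and $f$ not affine on $[0,M]$. Even with a single sensor, queries cannot be answered:

(i) in time polynomial in $S$ and $1/\varepsilon$, unless P = NP;

(ii) in time $2^{O(\varepsilon^{-\alpha'})}S^{O(1)}$ with $\alpha'<\alpha$, under ETH;

(iii) in time $2^{c\varepsilon^{-\alpha}}S^{O(1)}$ for a certain $c>0$, under Gap-ETH.

If $s\ge n$, the same statements hold for instances with nonnegative generators and two sensors.

*Proof.* Fix a rational $b\in(0,M)$ with $f''(b)\neq0$, so that $A(b)\ne0$. Take a multigraph with $m$ edges and no isolated vertices, and give each vertex $i$ a parameter $p_i$. Let $\ell$ and $\beta$ be small rational constants with $1/\ell\in\mathbb N$, and set

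$$h:=\ell/\lceil m^{1/n}\rceil,\qquad\delta:=\beta h^s,\qquad\sigma:=\delta^2h^{n+2}m.$$

Then $(\ell/2)^n\le mh^n\le\ell^n$. Assign to each edge $e=(i,j)$ its own cell inside $[0,\ell]^n$, and let

$$u_0(p):=b+\delta\sum_{e=(i,j)}(p_i-p_j)\,w_e.$$

The cells have disjoint interiors, so $\|u_0(p)-b\|_{W^{s,\infty}}\le C\beta$. Thus Assumption 1 holds for small $\beta$. The instance has size polynomial in $m$.

Put $F(p):=u(0,T;p)-\bar u(T)$ and $\rho(y):=G_T(0,y)$. We have $\rho(0)>0$ and $\rho(x_e)=\rho(0)+O(\ell)$. By (4),

$$\frac{F(p)}{A(b)\rho(0)\sigma}=\frac1m\sum_{e=(i,j)}(p_i-p_j)^2+O\big(\ell+\ell^{-n}(\beta+h+h^2/\beta)\big).\tag{5}$$

Choose first $\ell$ and then $\beta$ so that the error is at most $\gamma/4$ for all large $m$. The sum in (5) is convex in $p$. Its maximum is therefore attained at a vertex of $P$, and it equals the maximum cut.

Cover $[0,M]$ by intervals of length $\varepsilon$ and query each one. This determines both extreme values of $u(0,T;p)$ within $2\varepsilon$. Lemma 1 gives $\bar u(T)$ within $\varepsilon$. When $\varepsilon$ is a small constant multiple of $\sigma$, (5) yields the maximum cut within $\gamma m$. Since $\sigma$ is comparable to $m^{-1/\alpha}$, we have made polynomially many queries with $\varepsilon^{-\alpha}=O(m)$. Lemma 2 gives (i)–(iii).

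Now let $s\ge n$. Add the constant $C_\chi\delta$ to each generator, where $C_\chi\ge\|\Delta^K\chi\|_\infty$ is rational. The generators become nonnegative, and $b$ is replaced by $b+C_\chi\delta\sum_ip_i$. This is $b+O(\beta)$, because there are at most $2m$ vertices and $mh^s\le1$. Hence $A$ changes by $O(\beta)$.

Place sensors at $0$ and $\mathbf 1=(1,\dots,1)$, and put

$$F(p):=u(0,T;p)-u(\mathbf 1,T;p),\qquad\rho:=G_T(0,\cdot)-G_T(\mathbf 1,\cdot).$$

The cosine expansion shows that $\rho(0)>0$. The term $\bar u(T)$ cancels in $F$, so (5) holds again. Queries on $O(\varepsilon^{-2})$ squares determine the extreme values of $F$ within $4\varepsilon$, and we conclude as before. ∎

**Remark 2.** If $f$ is affine on $[0,M]$, then $Y$ is affine in $p$ and a query reduces to a linear program. Theorem 2 thus covers every smooth scalar reaction for which hardness is possible. The hardness also does not come from a large POD rank. By (4), for small enough $\ell$ and $\beta$, the reachable sets of the single-sensor instances lie within $\varepsilon$ of a line segment.

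With nonnegative generators, the solution is monotone in every parameter. Theorem 2 shows that this does not make queries tractable. The following stronger condition does.

**Assumption 2.** We have $n=n_u=1$. The generators are linearly independent in $L^2$ and *totally positive*:

$$\det[\psi_{l_j}(y_i)]_{i,j\le k}\ge0\quad\text{for all }k,\ \ y_1<\dots<y_k\text{ in }\Omega,\ \ 1\le l_1<\dots<l_k\le n_p.$$

Examples are positive multiples of hat functions, B-splines, Bernstein polynomials, and indicators of consecutive intervals [15]. In particular, Assumption 2 allows an independent interval for each nodal value of a piecewise linear initial state.

Order the sensors increasingly and put $\Lambda:=\sup_{[0,M]\times\Theta}|\partial_uf|$. For $a>0$, define

$$k(a):=1+\Big(\frac{3}{\nu T}\Big(\log\frac{4M\vartheta e^{\Lambda T}}{a}\Big)_+\Big)^{1/2},\qquad\kappa(a):=\tfrac12e^{-4\Lambda Tk(a)}.\tag{6}$$

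The next proposition concerns a possibly distant parameter that moves a group of sensors in prescribed directions. It says that the linearization at the current parameter detects a definite fraction of this progress.

**Proposition 3.** Let Assumptions 1 and 2 hold. Fix $\theta$ and omit it from the notation. Let $p,\bar p\in P$, $a>0$ and $\mu\in\mathbb R^{n_x}$ satisfy

$$\operatorname{sign}(\mu_i)\big(Y_i(\bar p)-Y_i(p)\big)\ge a\quad\text{whenever }\mu_i\ne0.$$

Then

$$\max_{p'\in P}\ \mu^\top Y'(p)(p'-p)\ \ge\ \kappa(a)\,\mu^\top\big(Y(\bar p)-Y(p)\big).\tag{7}$$

**Theorem 3.** Under Assumptions 1 and 2, with any $s\ge0$, every query can be answered in time polynomial in $S$ and $1/\varepsilon$. The algorithm performs at most

$$C\,\varepsilon^{-2-n_\theta}\,e^{C\sqrt{\log(1/\varepsilon)}}\,\log(2n_x)$$

iterations, regardless of $n_p$. Each iteration evaluates one solution and one gradient approximately.

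*Proof.* By (2), it suffices to treat each point of a grid of $O(\varepsilon^{-n_\theta})$ values of $\theta$, with the box inflated by $\varepsilon/2$ and with accuracy $\varepsilon/2$. We therefore fix $\theta$.

Any two admissible initial states differ by at most $M$. Gronwall's lemma gives a constant $C_1$ such that, for $p,p'\in P$, $t\in[0,1]$ and $p_t:=p+t(p'-p)$,

$$\|Y(p_t)-Y(p)\|_\infty\le C_1t,\qquad\|Y(p_t)-Y(p)-tY'(p)(p'-p)\|_\infty\le C_1t^2.\tag{8}$$

Put $a:=\varepsilon/4$ and $r:=\max(2,\lceil\log n_x\rceil)$, so that $n_x^{1/r}\le3$. Choose rational numbers

$$\kappa\in[\kappa(a)/2,\kappa(a)],\qquad C_2\ge18(M+1)(C_1+2)+9(C_1+2)^2+(M+1)^2.$$

Set $\eta:=(\kappa a^2/(18C_2r))^2$, and let $\mathcal B^+$ be $\mathcal B$ inflated by $2a$. Starting from $p=0$, repeat the following steps.

1. Compute $\tilde Y$ with $\|\tilde Y-Y(p)\|_\infty\le\eta$. Let $\tilde Y+e$ be its coordinatewise projection onto $\mathcal B^+$. If $\|e\|_\infty\le a$, return $p$.
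2. Put $\mu_i:=\operatorname{sign}(e_i)|e_i|^{r-1}/\sum_j|e_j|^{r-1}$ and $b:=\mu^\top e$. Compute $\tilde\varphi$ with $\|\tilde\varphi-Y'(p)^\top\mu\|_1\le\eta$.
3. Put $p'_l:=1$ if $\tilde\varphi_l>0$, and $p'_l:=0$ otherwise. If $\tilde\varphi^\top(p'-p)<\frac34\kappa b$, declare $\mathcal B$ unreachable.
4. Otherwise replace $p$ by $p_t$, with $t:=\kappa b^2/(2C_2r)$.

Write $R:=\|e\|_r$. Hölder's inequality gives $R/3\le b\le\|e\|_\infty\le\min(R,M+1)$. Whenever Step 1 does not stop, $b>a/3$. Hence $\eta\le\kappa b/4$ and $\eta\le t^2\le1$.

*Correctness.* A returned $p$ has $\operatorname{dist}_\infty(Y(p),\mathcal B)\le3a+\eta\le\varepsilon$. Suppose next that $Y(\bar p)\in\mathcal B$ for some $\bar p$. Whenever $e_i\ne0$,

$$\operatorname{sign}(e_i)\big(Y_i(\bar p)-Y_i(p)\big)\ge|e_i|+2a-\eta\ge|e_i|+a.$$

By Proposition 3, the maximum in (7) is at least $\kappa b$. The point $p'$ maximizes the approximate linear form, so $\tilde\varphi^\top(p'-p)\ge\kappa b-\eta\ge\frac34\kappa b$. Step 3 therefore never rejects a reachable box.

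*Termination.* In Step 4, $\mu^\top Y'(p)(p'-p)\ge\kappa b/2$. Let $\xi$ be the change in $\tilde Y$ at the next iteration. By (8),

$$\|\xi\|_\infty\le(C_1+2)t,\qquad\mu^\top\xi\ge t\kappa b/2-(C_1+2)t^2.$$

The gradient of $\|\cdot\|_r^2$ at $e$ is $2(R^2/b)\mu$. By Hölder's inequality, its second derivative in the direction $\xi$ is at most $2(r-1)\|\xi\|_r^2$. Consequently,

$$R_{\rm new}^2\le\|e-\xi\|_r^2\le R^2-t\kappa R^2+C_2rt^2\le R^2-\frac{\kappa^2R^4}{36C_2r}.$$

Thus $R^{-2}$ grows by at least $\kappa^2/(36C_2r)$ per iteration. Step 1 stops once $R\le a$, so there are $O(r\kappa^{-2}a^{-2})$ iterations. By (6), $\kappa^{-1}\le Ce^{C\sqrt{\log(1/\varepsilon)}}$.

*Running time.* The number $1/\eta$ is polynomially bounded. The gradient in Step 2 is given by one adjoint equation. By (8), it can also be obtained from $n_p$ one-sided difference quotients with step $\eta/(Cn_p)$, evaluated using Lemma 1. All other operations are rational, and each iteration adds polynomially many bits to $p$. ∎

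### A. Proof of Proposition 1

Let $u$ and $v$ be the two solutions. Their difference solves $\partial_tw=D\Delta w+qw$, where $q:=\int_0^1\partial_uf(v+\tau(u-v);\theta)\,d\tau$. By (1), $q(t)$ is bounded in $W^{s,\infty}$. Let $U(t,t')$ be the evolution operator of this linear equation.

Consider a finite chain of spaces

$$H^{-s},\ H^{-s+1},\ \dots,\ L^2=L^{r_0},\ L^{r_1},\ \dots,\ L^\infty,\qquad0<\tfrac1{r_i}-\tfrac1{r_{i+1}}\le\tfrac1n.$$

Multiplication by $q(t)$ is bounded on each of them, by duality for the negative orders. By Gronwall's lemma, so is $U(t,t')$. The heat semigroup maps each space into the next with norm at most $Ct^{-1/2}$, which is integrable. Split $[T/2,T]$ into one subinterval per link of the chain and apply Duhamel's formula on each. This gives

$$\|U(T,T/2)\|_{H^{-s}\to L^\infty}\le C.$$

Now let $g=\Pi_jg$ with $j\ge1$. For some $c>0$, we have $\|e^{tD\Delta}g\|_{H^{-s}}\le C2^{-js}e^{-c4^jt}\|g\|_2$. Insert this in

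$$U(T/2,0)g=e^{TD\Delta/2}g+\int_0^{T/2}U(T/2,t)\,q(t)\,e^{tD\Delta}g\,dt.$$

We obtain $\|U(T/2,0)g\|_{H^{-s}}\le C2^{-j(s+2)}\|g\|_2$. The same bound is immediate for $j=0$. Apply $U(T,T/2)$ and sum over $j$. ∎

### B. Proof of Proposition 2

Put $g:=h^{2K}\sum_ez_e\chi((\cdot-x_e)/h)$, $\zeta(t):=e^{td\Delta}\Delta^{K-1}g$ and $w(t):=\Delta\zeta(t)$. Then $w(0)=\sum_ez_ew_e$. Since the cells have disjoint interiors, the derivative bounds for the heat kernel give

$$\|w(t)\|_\infty\le C\min\big(1,(h^2/t)^K\big),\qquad\|\nabla\zeta(t)\|_\infty\le Ch.\tag{9}$$

As $K\ge2$, it follows that $\int_0^\infty\|w\|_\infty\,dt\le Ch^2$ and $\int_0^\infty t\|w\|_\infty^2\,dt\le Ch^4$.

The function $v:=u-\bar u$ satisfies $\|v\|_\infty\le C\delta$ and

$$\partial_tv=d\Delta v+f'(\bar u)v+N,\qquad N=\tfrac12f''(\bar u)v^2+O(|v|^3).$$

Write $v=\delta Ew+\tilde v$, so that

$$\tilde v(t)=\int_0^t\frac{E(t)}{E(t')}\,e^{(t-t')d\Delta}N(t')\,dt'.$$

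Since $|\tilde v|\le C$, we have $|N|\le C(\delta^2w^2+|\tilde v|)$. Gronwall's lemma gives $\|\tilde v\|_\infty\le C\delta^2h^2$. Therefore

$$\int_0^T\big\|N-\tfrac12f''(\bar u)\delta^2E^2w^2\big\|_\infty\,dt\le C\delta^3h^2.$$

Also $\|w(T)\|_\infty\le Ch^{2K}$. Hence

$$v(x,T)=\frac{\delta^2E(T)}2\int_0^Tf''(\bar u(t))E(t)\int_\Omega G_{T-t}(x,y)\,w(y,t)^2\,dy\,dt+O(\delta h^{2K}+\delta^3h^2).$$

Put $\rho:=G_T(x,\cdot)$. Replace the weight $f''(\bar u(t))E(t)G_{T-t}(x,\cdot)$ by $f''(b)\rho$, and extend the time integral to infinity. This changes the integral by $O(h^4)$. Indeed, for $t\le T/2$ the two weights differ by $O(t)$. For $t\ge T/2$, both have bounded $L^1$ norm and (9) applies.

Integration by parts gives

$$\frac12\frac{\mathrm d}{\mathrm dt}\int_\Omega\rho|\nabla\zeta|^2=-d\int_\Omega\rho w^2-d\int_\Omega(\nabla\rho\cdot\nabla\zeta)\,w.$$

By (9), the time integral of the last term is $O(h^3)$. Thus

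$$\int_0^\infty\!\!\int_\Omega\rho w^2=\frac1{2d}\int_\Omega\rho|\nabla\zeta(0)|^2+O(h^3)=\frac{h^{n+2}}{2d}\|\nabla\Delta^{K-1}\chi\|_2^2\sum_ez_e^2\rho(x_e)+O(h^3).$$

There are no cross terms in the last step, because the summands of $\zeta(0)$ are supported in different cells. This proves (4). ∎

### C. Proof of Proposition 3

*1) The secant and tangent matrices.* We may assume $\mu\ne0$. Group its nonzero entries into $k$ maximal runs of constant sign. Then $\mu=\sum_{i=1}^km_i\mu^i$, where the $\mu^i$ are probability vectors with ordered supports and the $m_i$ alternate in sign. For a potential $|q|\le\Lambda$, define the $k\times n_p$ matrix

$$A^q_{il}:=\sum_j\mu^i_j\int_0^1G^q(x_j,y)\,\psi_l(y)\,dy.$$

By multilinearity and the integral form of the Cauchy–Binet formula, a minor of order $k'$ is an average, over increasing tuples of sensors, of

$$\int_{y_1<\dots<y_{k'}}\det[G^q(x_i,y_j)]\,\det[\psi_{l_j}(y_i)]\,dy.$$

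By Assumption 2, the second determinant is nonnegative and not almost everywhere zero. Lemma 3 then shows that every minor of $A^q$ is positive and lies within a factor $e^{k'\Lambda T}$ of the corresponding minor of $A^0$.

Put $\omega_l:=\int_0^1\psi_l$. Since $\sum_l\psi_l=u_0(\mathbf 1)-u_0(0)\le M$, we have $\sum_l\omega_l\le M$. By multilinearity in the columns and (3), the minor of order $k$ on columns $l_1,\dots,l_k$ is at most

$$\big(2k\vartheta\,e^{\Lambda T-\nu T(k-1)^2/3}\big)^k\prod_j\omega_{l_j}.\tag{10}$$

Let $u$ and $v$ be the solutions for $p$ and $\bar p$. Put $q:=f'(u)$ and $\bar q:=\int_0^1f'(u+\tau(v-u))\,d\tau$. Define

$$w:=\bar p-p,\qquad z:=A^{\bar q}w,\qquad\varphi:=Y'(p)^\top\mu=(A^q)^\top m.$$

Then $z_i=(\mu^i)^\top(Y(\bar p)-Y(p))$. By hypothesis, the $z_i$ alternate in sign and $|z_i|\ge a$.

Let $g$ be the maximum in (7). The point with coordinates $\bar p_l$ where $w_l\varphi_l>0$, and $p_l$ elsewhere, lies in $P$. Hence $g\ge\sum_l(w_l\varphi_l)_+$.

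*2) Reduction to $k$ generators.* Fix $g'>g$. Among all $\lambda\in\mathbb R^{n_p}$ such that $A^{\bar q}\lambda=z$ and each $\lambda_l$ is a nonnegative multiple of $w_l$, minimize

$$\frac1M\sum_l\omega_l|\lambda_l|+\frac1{g'}\sum_l(\lambda_l\varphi_l)_+.$$

The signs are prescribed, so this is a linear program with $k$ equality constraints and a nonnegative cost. The point $\lambda=w$ is feasible and has cost at most $2$. An optimal basic solution therefore has $k'\le k$ nonzero entries and satisfies

$$\sum_l\omega_l|\lambda_l|\le2M,\qquad\sum_l(\lambda_l\varphi_l)_+\le2g'.\tag{11}$$

In fact $k'=k$. Otherwise, append $z$ to the $k'$ columns in use and keep the first $k'+1$ rows. The resulting matrix is singular. But in the expansion of its determinant along $z$, all terms are nonzero and have the same sign, which is a contradiction.

From now on, restrict $\lambda$, $\varphi$ and $\omega$ to these $k$ columns. Let $\bar A$ and $A$ be the corresponding square submatrices of $A^{\bar q}$ and $A^q$.

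*3) The number of sign runs is small.* By Cramer's rule, the $(j,i)$ entries of $\bar A^{-1}$ and $A^{-1}$ have sign $(-1)^{i+j}$. Since $z$ alternates, there is no cancellation in $\lambda=\bar A^{-1}z$:

$$|\lambda_j|=\sum_i|(\bar A^{-1})_{ji}|\,|z_i|\ge a\sum_i|(\bar A^{-1})_{ji}|.\tag{12}$$

Hadamard's inequality gives $\det\bar A^{-1}\le\prod_j(|\lambda_j|/a)$. By (11) and the arithmetic–geometric mean inequality, $\prod_j\omega_j|\lambda_j|\le(2M/k)^k$. Together with (10), this yields

$$1=\det\bar A\,\det\bar A^{-1}\le\Big(\frac{4M\vartheta}{a}\,e^{\Lambda T-\nu T(k-1)^2/3}\Big)^k.$$

Therefore $k\le k(a)$.

*4) From the secant to the tangent.* Put $\lambda':=A^{-1}z$. As in (12), there is no cancellation, and $\lambda'_j$ has the sign of $\lambda_j$. Each entry of either inverse is, up to sign, a minor of order $k-1$ divided by one of order $k$. The comparison of minors thus gives $|\lambda'_j|\le e^{4k\Lambda T}|\lambda_j|$. By (11),

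$$\mu^\top\big(Y(\bar p)-Y(p)\big)=m^\top z=\varphi^\top\lambda'\le e^{4k\Lambda T}\sum_j(\lambda_j\varphi_j)_+\le\frac{g'}{\kappa(a)}.$$

Letting $g'\downarrow g$ proves (7). ∎

## IV. Illustrations

We specialize the theorems to the two equations of [1], on $\Omega=(0,1)$ with $T=1$. The statements below follow from the theorems and involve no simulations.

**Allen–Cahn.** Here $f=u(1-u)(u-\theta_1)$ with $\theta_1\in[0.3,0.7]$, $d\in[0.08,0.12]$ and $M=1$. Let the initial state be piecewise linear on an arbitrarily fine mesh, with each nodal value in its own subinterval of $[0,1]$. Theorem 3 answers a query in $\varepsilon^{-4-o(1)}\log(2n_x)$ iterations, independently of the mesh.

We have $\Lambda=0.7$ and $\nu\approx0.79$. By (6), the number of sign runs is at most $7$ for $a=10^{-3}$ and at most $11$ for $a=10^{-12}$. The worst-case constant $\kappa(a)$ is nevertheless very small, so the bound describes growth in $\varepsilon$ and does not predict practical running times.

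**Logistic.** Take $f=u(1-u)$, $d=0.01$ and $M=1.5$. With $s=3$, the generators in the proof of Theorem 2 are $C^3$ and satisfy the Neumann condition, as required in [1]. The table gives the cost of a query up to polynomial factors in $S$. Its lower bounds assume Gap-ETH.

| Initial states | Generators | Cost |
|---|---|---|
| bounded | arbitrary | $2^{\Theta(\varepsilon^{-1/2})}$ |
| three bounded derivatives | arbitrary | $2^{\Theta(\varepsilon^{-1/8})}$ |
| three bounded derivatives | nonnegative | $2^{\Theta(\varepsilon^{-1/8})}$ |
| bounded | independent and totally positive | $\varepsilon^{-O(1)}$ |

## V. Conclusion

For a fixed reaction–diffusion system satisfying Assumption 1, the cost of certified reachability need not be exponential in the number of parameters of the initial state. Accuracy is the obstacle. Theorem 1 achieves the cost $2^{O(\varepsilon^{-n/(2s+2)})}$, and Theorem 2 shows that, under Gap-ETH, no nonlinear scalar equation allows better. For scalar equations on an interval, total positivity of the generators reduces the cost of a query to a polynomial, while monotonicity alone does not unless P = NP. The sharp cost for a growing number of reaction parameters remains open, as does the existence of a counterpart of Theorem 3 for coupled systems.
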